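# Divergence and slow convergence of the EM algorithm coupled with particle MCMC in the stochastic Gompertz mixed model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed models defined by stochastic differential equations can be fitted by coupling the stochastic approximation EM algorithm (SAEM) with particle MCMC (PMCMC). We establish limits of this method in the Gompertz example of Donnet and Samson, with their particle proposal, when the PMCMC state is carried from one iteration to the next. To a parameter value $\theta^*$ we attach an explicit eigenvalue $\lambda$, which depends neither on the observed values nor on the number of particles. Suppose that $\lambda>1$ and that iteration $m$ uses $m^{o(1)}$ particles and PMCMC moves. With step sizes $m^{-\eta}$, $\eta<\lambda/(1+\lambda)$, convergence to $\theta^*$ has probability zero. No nonincreasing, nonsummable step sequence gives an almost sure error exponent better than $1/(1+\lambda)$. Both bounds are sharp near a nondegenerate local maximum of the likelihood when the random effects are proposed from their population distribution. At one of the two published parameter sets $\lambda>7.6$, so the published choice $\eta=0.8$ is on the divergent side and the error exponent is below $0.12$.

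**Keywords.** Mixed models, Stochastic differential equations, SAEM algorithm, PMCMC, Heavy tails, Lower bounds

## 1. Introduction

Growth curves recorded on several subjects are often described by a stochastic differential equation (SDE) with random individual parameters, observed with noise. The likelihood of such a model is rarely explicit. Donnet and Samson, cited below as [DS], maximize it with the SAEM algorithm of Delyon et al. (1999), using the PMCMC sampler of Andrieu et al. (2010) in the simulation step.

The convergence theorem of [DS] holds for any number of particles and any Robbins–Monro step sizes. Like that of Kuhn and Lavielle (2004), it assumes bounded statistics and a uniformly ergodic chain on a compact set. [DS] suggest that truncation (Allassonnière et al., 2010) can remove the compactness, and that a bounded observation density lets PMCMC inherit the ergodicity of the ideal sampler. We ask whether the conclusion extends to their main example, the Gompertz model with multiplicative noise.

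Later work on particle SAEM gives sufficient conditions for convergence. Andrieu and Vihola (2014) use expanding projections and geometric ergodicity. Lindholm and Lindsten (2018) treat particle Gibbs kernels on compact spaces. For general stochastic approximation, Debavelaere et al. (2021) allow subgeometric chains. For martingale noise with $p$ moments, Nguyen et al. (2026) show with a constructed noise sequence that the step exponent $1/p$ is critical.

At a fixed parameter, unbounded likelihood estimates are known to destroy geometric ergodicity (Andrieu and Roberts, 2009; Andrieu and Vihola, 2015). Their moments govern asymptotic variances and mixing rates (Deligiannidis and Lee, 2018; Deligiannidis et al., 2024), and averaging independent estimates does not make an infinite variance finite (Sherlock et al., 2017). Pitt et al. (2013) give matrix conditions for the moments of Gaussian importance samplers without resampling.

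We compute the tail index of the particle likelihood estimate in the Gompertz model, when it is below two, and find that it is the same for every number of particles. We then show that this index limits both the admissible step sizes and the almost sure rate of SAEM-PMCMC. For population proposals we prove matching upper bounds near a nondegenerate local maximum. To our knowledge, no exact error exponent was previously available for particle SAEM with unbounded weights.

Section 2 describes the model and the algorithm. Section 3 states the lower and upper bounds under general assumptions, and Section 4 applies them to the Gompertz model. Section 5 discusses their scope. The main proofs are in the Appendix.

## 2. Mixed model and estimation algorithm

### 2.1. Model and notations

Individual $i=1,\dots,n$ has a Gaussian random parameter $\phi_i$ with density $p(\phi;\beta)$. Given $\phi_i$, a diffusion with explicit transition density takes values $X_{i0},\dots,X_{iJ}$ at the observation times, and $y_{ij}$ is a noisy measurement of $X_{ij}$. The data $\mathbf y$ are fixed. The parameter $\theta=(\beta,\gamma,\sigma)$ ranges over an open set $\Theta$, and $\ell(\theta)=\log p(\mathbf y;\theta)$. The letters $c,C$ denote positive constants that may change from line to line. We assume the following.

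**(M1)** Up to a term free of $\theta$, the complete log-likelihood is $\langle\sum_iS_i,\nu\rangle-\psi(\nu)$, where $S_i=S_i(\phi_i,X_{i,0:J})$ and $\theta\mapsto\nu$ is a smooth diffeomorphism. The function $\psi$ is smooth with positive definite Hessian. Its gradient is a bijection onto an open convex set $\mathcal S$ whose closure contains the values of $\sum_iS_i$.

**(M2)** For some unit vector $u$, we have $u\cdot S_i\ge0$ and $|\phi_i|+|S_i|\le C(1+u\cdot S_i)$.

The M-step $s\mapsto\hat\theta(s)$ solves $\nabla\psi(\nu)=s$ and is a diffeomorphism from $\mathcal S$ onto $\Theta$. Put $\bar s_i(\theta)=E[S_i\mid\mathbf y;\theta]$. By Fisher's identity,
$$h(s):=\sum_i\bar s_i(\hat\theta(s))-s=(\nabla_\nu\ell)(\hat\theta(s)).\tag{1}$$

### 2.2. Simulation of the latent variables

We consider one individual and drop the index $i$. Given $\phi$, the particle filter draws $K$ particles from the initial law, with weights $w_0=p(y_0|X_0)$. At each time $j\ge1$ it resamples multinomially, moves the particles with a density $q_j$, and gives them the weights
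$$w_j=\frac{p(y_j|X_j)\,p(X_j|X_{j-1},\phi)}{q_j(X_j|X_{j-1},y_j,\phi)}.$$
It returns the likelihood estimate $Z=\prod_{j=0}^J\big(K^{-1}\sum_kw_j^{(k)}\big)$ and the statistic $S$ of one trajectory drawn according to the final weights.

**(M3)** The weights are positive. Locally uniformly in $\theta$, the densities $p(y_j|\cdot)$ are bounded by a constant $G$, and for each $M$ the weights along trajectories with $|S|\le M$ are bounded.

A PMCMC move from the state $(\phi,Z,S)$ proposes $\phi'$ and runs the filter to obtain a candidate $(\phi',Z',S')$. We consider both proposals of [DS].

**(P)** *Population proposal.* Draw $\phi'\sim p(\cdot;\beta)$ and accept with probability $1\wedge Z'/Z$.

**(RW)** *Random walk.* Put $\phi'=\phi+\zeta$ and accept with probability $1\wedge\frac{p(\phi';\beta)Z'}{p(\phi;\beta)Z}$. Here $\zeta$ is centred Gaussian, with a covariance that cycles through a finite list of nonzero matrices. This includes componentwise updates.

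### 2.3. The SAEM-PMCMC algorithm

**Algorithm 1.** Start from $s_0\in\mathcal S$, $\theta_0=\hat\theta(s_0)$ and one PMCMC state per individual. At iteration $m\ge1$:

- **S-step.** For each $i$, make $N_m\ge1$ PMCMC moves from the current state, with $K_m$ particles and parameter $\theta_{m-1}$. Let $S_i^{(m)}$ be the resulting statistic.
- **SA-step.** Put $s_m=s_{m-1}+\alpha_m\big(\sum_iS_i^{(m)}-s_{m-1}\big)$.
- **M-step.** Put $\theta_m=\hat\theta(s_m)$.

The sequences $K_m,N_m,\alpha_m$ are deterministic, and $\alpha_m\in(0,1)$ is nonincreasing.

**Remark 1.** The state, including $Z$, is carried over. At fixed $\theta$ and $K$ the S-step is therefore an exact MCMC kernel, as the convergence argument of [DS] requires. Their printed Algorithm 3 instead restarts $\phi_i$ at the population mean at every iteration, which does not preserve the posterior. Proposition 2 treats that version separately.

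## 3. Heavy-tailed likelihood estimates: theoretical results

### 3.1. Lower bound

Fix $\theta^*\in\Theta$ and $\kappa>1$.

**(PF1)** The following holds for at least one individual. For every $\kappa'>\kappa$ there is a neighbourhood of $\theta^*$ on which the candidate satisfies
$$P_\theta(Z'>t\mid\phi)\ge c\,(K^{J+1}t)^{-\kappa'},\qquad t\ge1,\ K\ge1,$$
with $c>0$ uniform in $\theta$ and over bounded sets of current values $\phi$. Under (RW), the bound is required for the event $\{Z'>t,\ |\zeta|\le1\}$.

**Theorem 1.** *Assume (M1–3) and (PF1) with $1<\kappa<2$. Use (P) or (RW), with $K_m,N_m=m^{o(1)}$. For every $b<1/\kappa$ there is a compact neighbourhood $\mathcal V$ of $\theta^*$ such that, almost surely on the event that $\theta_m\in\mathcal V$ for all large $m$,*
$$\max_{T\le m,m'\le4T}u\cdot(s_m-s_{m'})\ge\alpha_{4T}T^b\quad\text{for all large }T\in\{2,4,8,\dots\}.\tag{2}$$
*In particular:*

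*(a) If $\alpha_m\ge cm^{-\eta}$ with $\eta<1/\kappa$, then almost surely $\theta_m$ is infinitely often outside a fixed neighbourhood of $\theta^*$.*

*(b) If $\sum_m\alpha_m=\infty$, then almost surely $\limsup_m\log|\theta_m-\theta^*|/\log m\ge1/\kappa-1$.*

### 3.2. Matching upper bound

Consider (P) with $K$ and $N$ fixed. Let $\Lambda$ collect the variables that generate a candidate: $\phi'$, the particles, the ancestor indices and the selected index. Write $\Gamma_\theta(\Lambda)$ for their density, $Z_\theta(\Lambda)$ for the estimate, and $E_\theta$ for expectation over one candidate. Put
$$\Xi=1+|S|+|\partial_\theta\log\Gamma_\theta(\Lambda)|+|\partial_\theta\log Z_\theta(\Lambda)|.$$

**(PF2)** For every individual, $\Gamma_\theta$ and $Z_\theta$ are positive and $C^1$ in $\theta$. On some neighbourhood of $\theta^*$, $E_\theta[Z\Xi^q]$ is bounded for each $q\ge0$. For each $1<p<\kappa$, $E_\theta[Z^p]$ is bounded near $\theta^*$.

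**Theorem 2.** *Assume (M1–3) and (PF2) with $1<\kappa\le2$. Let $\theta^*$ be a local maximum of $\ell$ with negative definite Hessian. Use (P), fixed $K$ and $N$, and $\alpha_m=(m+m_0)^{-\eta}$ with $m_0\ge1$ and $1/\kappa<\eta<1$.*

*(a) For $\theta_0$ close enough to $\theta^*$ and any fixed initial PMCMC states, $P(\theta_m\to\theta^*)\to1$ as $m_0\to\infty$.*

*(b) Almost surely on $\{\theta_m\to\theta^*\}$, we have $\limsup_m\log|\theta_m-\theta^*|/\log m\le1/\kappa-\eta$. Equality holds if also $\kappa<2$ and (PF1) holds.*

## 4. Example: the stochastic Gompertz mixed model

### 4.1. Model and simulation step

The model of [DS, Section 4.2] is
$$y_{ij}=X_{ij}(1+\varepsilon_{ij}),\qquad dX_{it}=B_iC_ie^{-C_it}X_{it}\,dt+\gamma X_{it}\,dW_{it},\qquad X_{i0}=A_ie^{-B_i},$$
with $\varepsilon_{ij}\sim\mathcal N(0,\sigma^2)$ and observation times $t_j=j\Delta$. The vector $\phi_i=(\log A_i,\log B_i,\log C_i)$ has independent Gaussian coordinates with means $\mu_A,\mu_B,\mu_C$ and variances $\omega_A^2,\omega_B^2,\omega_C^2$. All eight parameters are estimated. The data are arbitrary positive numbers.

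For one individual, put
$$\delta=\gamma^2\Delta,\qquad\rho=\frac{\sigma^2}{\sigma^2+\delta},\qquad x_j=\log\frac{X_j}{y_j},\qquad d_j=B_i\big(e^{-C_it_{j-1}}-e^{-C_it_j}\big).$$
The innovations
$$e_0=\log A_i-\mu_A,\qquad e_j=\log(X_j/X_{j-1})-d_j+\delta/2\quad(j\ge1)$$
are independent centred Gaussian variables, with variances $\omega_A^2$ and $\delta$. With $v_j=e_0+\dots+e_j$,
$$x_j=v_j-B_ie^{-C_it_j}+\mu_A-j\delta/2-\log y_j.\tag{3}$$
The observation density is
$$g_j(x_j)=\frac1{y_j\sigma\sqrt{2\pi}}\exp\Big(-x_j-\frac{(e^{-x_j}-1)^2}{2\sigma^2}\Big).\tag{4}$$

Given the past, $x_j$ has law $\mathcal N(\bar x_j,\delta)$, where $\bar x_j=x_j-e_j$. The particle proposal of [DS, Section 4.2.2] is $\mathcal N(\rho\bar x_j,\rho\delta)$. Dividing the two densities gives $w_0=g_0(x_0)$ and
$$w_j=\sqrt\rho\;g_j(x_j)\exp\Big(\frac{x_j^2-\rho(x_j-e_j)^2}{2\sigma^2}\Big).\tag{5}$$
Thus $g_j$ is bounded but $w_j$ is not.

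### 4.2. Maximization step

The sufficient statistic is
$$S_i=\Big(\phi_i,\ \phi_i^2,\ \sum_{j\ge1}\big(\log(X_j/X_{j-1})-d_j\big)^2,\ \sum_{j\ge0}(e^{-x_j}-1)^2\Big),$$
where $\phi_i^2$ is taken coordinatewise. We have
$$\nu=\Big(\frac\mu{\omega^2},-\frac1{2\omega^2},-\frac1{2\delta},-\frac1{2\sigma^2}\Big),\qquad\nabla\psi=n\Big(\mu,\ \mu^2+\omega^2,\ J\big(\delta+\tfrac{\delta^2}4\big),\ (J+1)\sigma^2\Big).$$
This gives (M1). Assumption (M2) holds with $u$ proportional to the indicator of the last five coordinates. A bound on $S_i$ bounds $\phi_i$ and all the $x_j,e_j$, so (M3) holds.

### 4.3. Results

Define the quadratic forms
$$F(e)=\frac1{\sigma^2}\sum_{j=1}^J(v_j^2-\rho v_{j-1}^2),\qquad H(e)=\frac{e_0^2}{\omega_A^2}+\frac1\delta\sum_{j=1}^Je_j^2,$$
and the generalized eigenvalues
$$\lambda_{\rm P}(\theta)=\max_{e\ne0}\frac{F(e)}{H(e)}\ \ge\ \lambda_{\rm RW}(\theta)=\max_{e\ne0,\ e_0=0}\frac{F(e)}{H(e)}.$$
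Both are positive and continuous in $\theta$. Let $\lambda$ be the value at $\theta^*$ of the one that corresponds to the proposal in use.

**Proposition 1.** *In the Gompertz model, (PF1) holds with $\kappa=1+1/\lambda$. Under (P), for every fixed $K$, (PF2) holds with $\kappa=\min(2,1+1/\lambda)$.*

Combining this with Theorems 1 and 2 gives the main result.

**Theorem 3.** *Run Algorithm 1 in the Gompertz model with the particle proposal of [DS]. Assume that $\lambda>1$ and $K_m,N_m=m^{o(1)}$.*

*(i) If $\alpha_m=(m+m_0)^{-\eta}$ with $0<\eta<\lambda/(1+\lambda)$, then almost surely $\theta_m$ is infinitely often outside a fixed neighbourhood of $\theta^*$.*

*(ii) For every nonincreasing step sequence with $\sum\alpha_m=\infty$, almost surely*
$$\limsup_m\frac{\log|\theta_m-\theta^*|}{\log m}\ge-\frac1{1+\lambda}.$$

*(iii) Use (P), fixed $K,N$, and $\alpha_m=(m+m_0)^{-\eta}$ with $\lambda/(1+\lambda)<\eta<1$. Let $\theta^*$ be a local maximum with negative definite Hessian. From a fixed start close enough to $\theta^*$, the probability of converging to $\theta^*$ tends to one as $m_0\to\infty$. Almost surely on that event,*
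$$\limsup_m\frac{\log|\theta_m-\theta^*|}{\log m}=\frac{\lambda}{1+\lambda}-\eta.$$

Letting $\eta\uparrow1$ in (iii) shows that the exponent in (ii) cannot be improved under (P).

To obtain numbers, take $e=(0,1,\dots,1)$ and put $r=\gamma^2\Delta/\sigma^2$. For both proposals,
$$\lambda\ge rJ+\frac{r^2(J-1)(2J-1)}{6(1+r)}.\tag{6}$$

**Table 1.** The bound (6) at the parameter values and designs simulated in [DS].

| $(\gamma,\sigma^2)$ | $(J,\Delta)$ | $\lambda\ge$ | $\lambda/(1+\lambda)\ge$ | $1/(1+\lambda)\le$ |
|---|---|---|---|---|
| $(0.4,\,1/20)$ | $(40,\,0.01)$ | 1.78 | 0.64 | 0.36 |
| $(0.4,\,1/20)$ | $(20,\,0.02)$ | 1.75 | 0.63 | 0.37 |
| $(0.8,\,1/15)$ | $(40,\,0.01)$ | 8.15 | 0.89 | 0.11 |
| $(0.8,\,1/15)$ | $(20,\,0.02)$ | 7.65 | 0.88 | 0.12 |

For either design, (6) exceeds $4.2$ whenever $\gamma/\sigma\ge2.5$. Covering this region by countably many of the neighbourhoods in (i) gives the following.

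**Corollary 1.** *Take either design of [DS], their step exponent $\eta=0.8$, and either proposal. For all positive data and all fixed $K,N$, the probability that Algorithm 1 converges to a point with $\gamma/\sigma\ge2.5$ is zero.*

The second parameter set of [DS] has $\gamma/\sigma\approx3.1$. Moreover, at fixed $r$, the best possible error exponent is $O(J^{-2})$ by (6). Every $\eta<1$ therefore fails once the records are long enough.

**Remark 2.** A run that is reinitialized finitely many times is eventually a run of Algorithm 1, so truncation on random boundaries does not restore convergence. Changing the particle proposal does restore it locally. If $q_j$ is the transition density, then $Z$ is bounded and the proof of Proposition 1 gives (PF2) with $\kappa=2$. Under (P), Theorem 2 then applies for every $\eta\in(1/2,1)$, even with one particle.

The restarted version fails for a simpler reason.

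**Proposition 2.** *In the Gompertz model, hold $\gamma,\sigma$ fixed and restart each S-step from the current population mean with a fresh filter. Use (RW), fixed $K$, at most polynomially growing $N_m$, and $\alpha_m\ge cm^{-\eta}$ with $\eta<1$. For all positive data and all starting values, the three estimated variances tend to zero with positive probability.*

## 5. Discussion

Exactness of PMCMC and a bounded observation density do not suffice for the conclusion of [DS]. In their Gompertz example, the tail of the likelihood estimate restricts the step sizes and the rate. No fixed or polylogarithmic number of particles removes these restrictions.

The results concern almost sure asymptotic behaviour. The trajectories responsible are extremely rare at the values in Table 1, since by (4) each observation far below the trajectory costs a factor close to $e^{-1/(2\sigma^2)}$. There is thus no conflict with the good results that [DS] report after 100 iterations, and convergence in probability is not excluded. We leave open the critical value $\eta=\lambda/(1+\lambda)$, sharpness under (RW), and polynomially growing numbers of particles.

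## References

Allassonnière, S., E. Kuhn, and A. Trouvé (2010). Construction of Bayesian deformable models via a stochastic approximation algorithm: a convergence study. *Bernoulli 16*, 641–678.

Andrieu, C., A. Doucet, and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. *J. R. Statist. Soc. B 72*, 269–342.

Andrieu, C., A. Lee, and M. Vihola (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli 24*, 842–872.

Andrieu, C. and G. O. Roberts (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist. 37*, 697–725.

Andrieu, C. and M. Vihola (2014). Markovian stochastic approximation with expanding projections. *Bernoulli 20*, 545–585.

Andrieu, C. and M. Vihola (2015). Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. *Ann. Appl. Probab. 25*, 1030–1077.

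Benveniste, A., M. Métivier, and P. Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Debavelaere, V., S. Durrleman, and S. Allassonnière (2021). On the convergence of stochastic approximations under a subgeometric ergodic Markov dynamic. *Electron. J. Stat. 15*, 1583–1609.

Deligiannidis, G., P. E. Jacob, E. M. Khribch, and G. Wang (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

Deligiannidis, G. and A. Lee (2018). Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab. 28*, 2309–2334.

Delyon, B., M. Lavielle, and E. Moulines (1999). Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist. 27*, 94–128.

[DS] Donnet, S. and A. Samson. EM algorithm coupled with particle filter for maximum likelihood parameter estimation of stochastic differential mixed-effects models. Preprint.

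Kuhn, E. and M. Lavielle (2004). Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM P&S 8*, 115–131.

Lindholm, A. and F. Lindsten (2018). Learning dynamical systems with particle stochastic approximation EM. arXiv:1806.09548.

Nguyen, H. H., Q. D. T. Nguyen, D. A. Nguyen, and S. T. Maguluri (2026). Almost sure convergence of stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

Pitt, M. K., M.-N. Tran, M. Scharth, and R. Kohn (2013). On the existence of moments for high dimensional importance sampling. Preprint.

Sherlock, C., A. H. Thiery, and A. Lee (2017). Pseudo-marginal Metropolis–Hastings sampling using averages of unbiased estimators. *Biometrika 104*, 727–734.

Smith, R. L. and L. Tierney (1996). Exact transition probabilities for the independence Metropolis sampler. Technical report.

## 6. Appendix

### 6.1. Bounds on the likelihood estimate

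We use the extended target identity of Andrieu et al. (2010, Section 4). If $X^\star$ is the selected trajectory and $\Phi\ge0$, then
$$E[Z\,\Phi(X^\star,Z)\mid\phi]=\int p(dX|\phi)\prod_jp(y_j|X_j)\;E^X[\Phi(X,Z)].\tag{7}$$
Here $E^X$ refers to the conditional filter, in which one particle follows $X$ and the other $K-1$ are resampled and moved as usual.

In the conditional filter, the weight of a free particle has conditional mean at most $G$, given the earlier generations. Conditioning successively gives the second of the bounds
$$Z\ge K^{-(J+1)}\prod_jw_j(X),\qquad E^X[Z]\le\prod_j\big(G+w_j(X)\big).\tag{8}$$
The first is immediate. Bounds on $E^X[Z]$, combined with Jensen's inequality, are used in the same way by Andrieu et al. (2018).

By (7), (8) and (M3), uniformly in $K,\phi$ and locally uniformly in $\theta$,
$$E[Z\mid\phi]\le G^{J+1},\qquad E[Z^2\mathbf 1_{|S|\le M}\mid\phi]\le C_M.\tag{9}$$

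### 6.2. Proof of Proposition 1

All constants are uniform on a small compact neighbourhood of $\theta^*$.

**Lower bound on the tail.** Consider (P). Since
$$v_j^2-\rho v_{j-1}^2=(1-\rho)v_{j-1}^2+2v_{j-1}e_j+e_j^2,$$
the form $F$ has nonnegative coefficients. We can therefore choose $e^*$ with nonnegative entries, $H(e^*)=1$ and $F(e^*)=\lambda_{\rm P}(\theta)$. Let $v_j^*$ be its partial sums and $a_j=(v_j^{*2}-\rho v_{j-1}^{*2})/\sigma^2$. Then $a_j\ge0$ and $\sum_{j\ge1}a_j=\lambda_{\rm P}(\theta)$. Put $a_0=0$.

For $L\ge1$, consider the event
$$e\in Le^*+[0,1]^{J+1},\qquad(\log B_i,\log C_i)\in[0,1]^2.$$
Its prior probability is at least $e^{-L^2/2-CL}$. On it, (3) gives $x_j=Lv_j^*+O(1)\ge-C$ and $x_j-e_j=Lv^*_{j-1}+O(1)$. By (4) and (5),
$$\log g_j(x_j)=O(L),\qquad\log w_j=\tfrac12a_jL^2+O(L),\qquad\log(G+w_j)=\tfrac12a_jL^2+O(L).$$

Choose $L\ge1$ with $\lambda_{\rm P}(\theta)L^2/2-CL=\log(K^{J+1}t)$, where $C$ is large. For trajectories in this event, (8) shows that $Z>t$ in the conditional filter. Take $\Phi=Z^{-1}\mathbf 1_{Z>t}$ in (7) and use $E^X[1/Z]\ge1/E^X[Z]$. This gives
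$$P_\theta(Z>t)\ge\exp\big(-\tfrac12(1+\lambda_{\rm P}(\theta))L^2-CL\big).$$
By continuity of $\lambda_{\rm P}$, this proves (PF1).

Under (RW), the event $|\zeta|\le1$ has probability bounded below and keeps $\phi'$ bounded. Condition on $\phi'$ and repeat the argument with $e_0^*=0$, restricting only $e_1,\dots,e_J$.

**Upper bound on the moments.** Put $\tilde v_j=\sum_{l\le j}|e_l|$ and $x^-=\max(-x,0)$. Since $B_i>0$, (3) gives $|x_j|\le\tilde v_j+b_j$ with $b_j=C+x_j^-$. Hence
$$x_j^2-\rho(x_j-e_j)^2=(1-\rho)x_j^2+2\rho x_je_j-\rho e_j^2\le(\tilde v_j^2-\rho\tilde v_{j-1}^2)+2\tilde v_jb_j+b_j^2.$$
The right side is nonnegative. Also $F(|e_0|,\dots,|e_J|)\le\lambda_{\rm P}(\theta)H(e)$ and $\tilde v_j^2\le CH(e)$. For every $\epsilon>0$ we get
$$\prod_j(G+w_j)\le C_\epsilon\exp\Big(\tfrac12(\lambda_{\rm P}(\theta)+\epsilon)H(e)+C_\epsilon\sum_j(x_j^-)^2\Big).$$

By (4), $g_j(x)e^{C(x^-)^2}$ is bounded for every $C$. For $1<p\le2$, equations (7), (8) and Jensen's inequality give
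$$E_\theta[Z^p]\le C_\epsilon\int\exp\Big(-\tfrac12\big[1-(p-1)(\lambda_{\rm P}(\theta)+\epsilon)\big]H(e)\Big)\,de.$$
For small $\epsilon$, this is bounded near $\theta^*$ when $p<1+1/\lambda$.

**Moments of $\Xi$.** At fixed $\Lambda$, the derivative of the logarithm of a sum of weights is an average of derivatives of log-weights. Hence $\Xi$ is bounded by a polynomial in $|\phi|$, $B_i$, $|x_j^{(k)}|$ and $e^{-x_j^{(k)}}$. By (7), it suffices to bound all moments of these variables in the conditional filter, with the reference trajectory integrated against the prior times $\prod_jg_j$.

The variables $|\phi|$, $B_i$ and $|x_j|$ have all prior moments, and $g_j(x)e^{qx^-}$ is bounded for each $q$. This settles the reference trajectory.

A free particle equals $\rho$ times the sum of its parent, $d_j\in[0,B_i]$ and a bounded constant, plus an independent Gaussian variable. Let $\Sigma$ be the sum of the absolute values of these finitely many Gaussian variables. By induction on $j$,
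$$(x_j^{(k)})^-\le C+\Sigma+\sum_lx_l^-,\qquad|x_j^{(k)}|\le C+\Sigma+JB_i+\sum_l|x_l|,$$
where the $x_l$ belong to the reference trajectory. All the required moments follow. ∎

### 6.3. Proof of Theorem 1

**Localization.** Here and in the next section, we start at a deterministic iteration with parameter in $\mathcal V$. If $\theta_m$ leaves $\mathcal V$, the S-steps continue with its last value in $\mathcal V$. Estimates that are uniform on $\mathcal V$ then apply at all times. A countable union over starting iterations covers the event that $\theta_m$ eventually stays in $\mathcal V$.

We may assume $b>1/2$. Choose $b<b'<1/\kappa'<1/\kappa$, and take $\mathcal V$ and the individual $i$ from (PF1). Let $c_0$ bound $|u\cdot s|$ on $\hat\theta^{-1}(\mathcal V)$. By (M2), choose $M$ such that $|S_i|>M$ implies $u\cdot S_i>2(c_0+1)$. Call iteration $m$ *available* if it ends with $|S_i|\le M$ and $Z_i\le m^b$.

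**Step 1: a small oscillation gives many available iterations.** By (9) and $\sum_mN_mm^{-2b}<\infty$, almost surely only finitely many candidates have $|S'|\le M$ and $Z'>m^b$, where $m$ is the iteration at which they are proposed. Hence every large $m$ with $|S_i^{(m)}|\le M$ is available.

Suppose that the run stays in $\mathcal V$ and that the inequality in (2) fails at $T$. Since $1/\alpha_m$ is nondecreasing, summation by parts gives
$$\sum_{m=T+1}^{2T}\frac{u\cdot(s_m-s_{m-1})}{\alpha_m}\le\frac{\alpha_{4T}T^b}{\alpha_{2T}}\le T.$$
The contributions of the other individuals are nonnegative, so $\sum_{m=T+1}^{2T}u\cdot S_i^{(m)}\le(c_0+1)T$. For large $T$, at least $T/2$ iterations in $(T,2T]$ are therefore available.

**Step 2: a large estimate is accepted.** After an available $m\in(T,2T]$, call the next candidate a success if $Z'>T^{b'}$, $|S'|>M$ and, under (RW), $|\zeta|\le1$. The current $\phi$ is bounded by (M2). By (PF1) and (9), the conditional probability of success is at least
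$$T^{-b'\kappa'-o(1)}-CT^{-2b'}\ge T^{-1+\epsilon}$$
for some $\epsilon>0$ and all large $T$. The probability that $T/2$ such trials take place and all fail is at most $e^{-T^\epsilon/2}$. A success is accepted, because its acceptance ratio is at least $cT^{b'}/(2T)^b>1$.

**Step 3: the chain sticks.** After the first success, and until the state changes, each move is accepted with probability at most $CT^{-b'}$ by (9). Under (RW), this uses that the current $\phi$ lies in a fixed compact set. The state is thus kept for $\lceil T^b\rceil$ iterations, except with probability $T^{b-b'+o(1)}$.

These iterations lie in $[T,4T]$. During each of them,
$$u\cdot(s_m-s_{m-1})\ge\alpha_m\big(2(c_0+1)-c_0\big)\ge\alpha_{4T}.$$
This gives the inequality in (2). The exceptional probabilities are summable over dyadic $T$, so the Borel–Cantelli lemma proves (2).

For (a), take $b>\eta$. The right side of (2) then tends to infinity, while $\hat\theta^{-1}(\mathcal V)$ is bounded.

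Part (b) is trivial outside $\{\theta_m\to\theta^*\}$. By Cauchy condensation, for each $\epsilon>0$ we have $\alpha_{4T}\ge T^{-1-\epsilon}$ for infinitely many dyadic $T$. Apply (2), recall that $\hat\theta$ is a diffeomorphism, and let $b\uparrow1/\kappa$ and $\epsilon\downarrow0$. ∎

### 6.4. Proof of Theorem 2

Fix $b\in(1/\kappa,\eta)$ and $p\in(1/b,\kappa)$. By (PF2) and Hölder's inequality, there is a closed ball $\mathcal V$ about $\theta^*$ such that
$$\sup_{\theta\in\mathcal V}E_\theta[Z^a\Xi^q]<\infty\qquad(0<a\le p,\ q\ge0).\tag{10}$$

We first consider one individual. Under (P), the pair $\xi=(z,s)$ formed by its estimate and its statistic is an independence Metropolis chain. Denote the kernel by $\Pi_\theta$ and the candidate law by $Q_\theta$. The rejection probability is
$$R_\theta(z)=1-E_\theta[1\wedge Z/z].$$

By Scheffé's lemma and the continuity of $Z_\theta$, the law of $Z$ on $(0,\infty)$ is weakly continuous in $\theta$. So there is $z_0>0$ with $P_\theta(Z\le z_0)\le1/4$ on $\mathcal V$. Together with (9), this gives
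$$\frac c{1\vee z}\le1-R_\theta(z)\le\frac C{1\vee z}.\tag{11}$$

We also have
$$\Pi_\theta(z^{-1})\le\tfrac12z^{-1}+z_0^{-1},\qquad\Pi_\theta(z^p)\le z^p-cz^{p-1}+C.\tag{12}$$
For the first bound, the new estimate is always at least the candidate $Z'$, which handles $Z'>z_0$. For any $Z'$, the conditional mean of its inverse is at most $1/z+(1\wedge Z'/z)/Z'\le2/z$, which handles $Z'\le z_0$. The second bound follows from (10) and (11).

Let $f_\theta(\xi)=s-\bar s_i(\theta)$. By (7), $E_\theta[Zf_\theta]=0$. For small $\epsilon>0$, put
$$Y(\xi)=(1+|s|)(z\vee z^{-\epsilon}).$$

**Lemma 1.** *There is a solution of $\hat f_\theta-\Pi_\theta^N\hat f_\theta=f_\theta$ such that, on $\mathcal V$,*
$$|\hat f_\theta|\le CY,\qquad|\hat f_\theta-\hat f_{\theta'}|\le C|\theta-\theta'|\,Y.$$

*Proof.* Put $D_\theta(t)=E_\theta[Zf_\theta\mathbf 1_{Z\le t}]$. The formula of Smith and Tierney (1996) reads
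$$\Pi_\theta^lf_\theta(\xi)=R_\theta(z)^lf_\theta(\xi)+\int_z^\infty lR_\theta(t)^{l-1}D_\theta(t)\,\frac{dt}{t^2}.\tag{13}$$
We include a derivation. Give each candidate the mark $Z'/U$, where $U$ is its uniform acceptance variable. A candidate is accepted when its mark exceeds the current estimate. Marks have distribution function $R_\theta$, and a candidate and its mark have joint law $z'Q_\theta(d\xi')\mathbf 1_{z'\le t}\,t^{-2}dt$.

If the largest of the $l$ marks is $t>z$, that candidate is accepted. Each later move, conditioned on a mark at most $t$, goes from $\xi'$ to $\xi''$ with probability
$$z''Q_\theta(d\xi'')\big(1/(z'\vee z'')-1/t\big)_+\big/R_\theta(t).$$
This is reversible for $z'Q_\theta(d\xi')\mathbf 1_{z'\le t}$, which proves (13).

Now let $\chi(x)=(1-x^N)^{-1}$ and $k_\theta(t)=\chi'(R_\theta(t))/t^2$, and define
$$\hat f_\theta(\xi)=\chi(R_\theta(z))f_\theta(\xi)-\int_1^zk_\theta(t)D_\theta(t)\,dt=\chi(R_\theta(z))f_\theta(\xi)+E_\theta[f_\theta\Psi_{\theta,z}(Z)].$$
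Here $\Psi_{\theta,z}(x)=x\int_Ik_\theta(t)\,dt$, where $I$ is the set of points lying both between $1$ and $z$ and between $1$ and $x$. The second equality uses Fubini's theorem and $E_\theta[Zf_\theta]=0$.

To control the dependence on $\theta$, differentiate $\Gamma_\theta\,\Phi(\theta,Z_\theta,S)$ along a segment and integrate over $\Lambda$. For $\Phi(\theta,x,s)$ locally Lipschitz in $(\theta,x)$, this bounds the Lipschitz constant of $\theta\mapsto E_\theta\Phi$ by
$$\sup_\theta E_\theta\big[(|\Phi|+|x\partial_x\Phi|)\,\Xi+|\partial_\theta\Phi|\big],\tag{14}$$
where derivatives stand for local Lipschitz constants.

By (10) and (14), the Lipschitz constant of $R_\theta(z)$ is at most $C/z$ for $z\ge1$. It is at most $Cz^{-\epsilon/2}$ for $z<1$, since $1\wedge x/z\le(x/z)^{\epsilon/2}$. Also $|\chi^{(l)}(x)|\le C(1-x)^{-l-1}$ for $l=0,1,2$. By (11), the first term of $\hat f_\theta$ satisfies both claimed bounds. Moreover $k_\theta(t)\le C(1\vee t^{-2})$, with Lipschitz constant at most $C(1\vee t^{-2-\epsilon/2})$. It follows that
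$$\Psi+|x\partial_x\Psi|+|\partial_\theta\Psi|\le\begin{cases}Czx,&z\ge1,\\ Cz^{-\epsilon/2}(1\wedge x/z)\le Cz^{-\epsilon}x^{\epsilon/2},&z<1.\end{cases}$$
Equations (10) and (14) now give both bounds for the second term.

Finally, replace $\chi(x)$ by $\sum_{l<L}x^{lN}$ in the definition. By (13), the resulting function differs by a constant from $\sum_{l<L}\Pi_\theta^{lN}f_\theta$. Its image under $I-\Pi_\theta^N$ is therefore $f_\theta-\Pi_\theta^{LN}f_\theta$.

The last term tends to zero pointwise by (11) and (13), because $D_\theta$ is bounded and vanishes at infinity. The approximating functions are dominated by $CY$. Also $\Pi_\theta Y\le Y+C(1+1/z)$ by (10), so $\Pi_\theta^NY<\infty$ by (12). Dominated convergence gives the Poisson equation. ∎

**Lemma 2.** *For the localized process, put $\mathcal E_T=\sum_{m\le T}\sum_i\big(S_i^{(m)}-\bar s_i(\theta_{m-1})\big)$. Then $\Omega=\sup_{T\ge1}T^{-b}|\mathcal E_T|$ is almost surely finite. For fixed initial PMCMC states, its law is tight uniformly in $m_0$ and $\theta_0\in\mathcal V$.*

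*Proof.* Fix an individual. Let $\xi_m=(Z_m,S^{(m)})$ be its state after iteration $m$, and let $I_m$ indicate that some candidate was accepted during that iteration.

By (12), the inverse of the current estimate has bounded mean over all moves. Since $1\wedge Z'/z\le(1+1/z)(1\wedge Z')$, (10) gives
$$E[I_mY(\xi_m)^p]\le C,\qquad E[I_m|S^{(m)}|^q]\le C_q.\tag{15}$$
Every state is the initial one or was entered at some iteration. With (12), it follows that each of
$$\max_{m\le T}Y(\xi_m)^p,\qquad\max_{m\le T}|S^{(m)}|^q,\qquad\max_{m\le T}Z_m^{-1},\qquad\sum_{m\le T}Z_m^{p-1}\tag{16}$$
has mean $O(T)$.

A nonnegative nondecreasing sequence with mean $O(T^a)$ is at most $T^{a+\epsilon}$ times a random constant of bounded mean, as one sees by summing over dyadic $T$. All almost sure $O(\cdot)$ bounds below arise in this way, so their constants are uniformly tight.

We use the classical decomposition of Benveniste et al. (1990):
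$$f_{\theta_{m-1}}(\xi_m)=M_m+U_{m-1}-U_m+r_m,$$
where
$$M_m=\hat f_{\theta_{m-1}}(\xi_m)-\hat f_{\theta_{m-1}}(\xi_{m-1})+f_{\theta_{m-1}}(\xi_{m-1}),$$
$$U_m=(\hat f_{\theta_m}-f_{\theta_m})(\xi_m),\qquad r_m=U_m-(\hat f_{\theta_{m-1}}-f_{\theta_{m-1}})(\xi_m).$$

By Lemma 1, the $M_m$ are martingale differences, and
$$|M_m|\le C(1+|S^{(m-1)}|)+CI_m\big(Y(\xi_m)+Y(\xi_{m-1})\big).$$
Each entered state is left at most once. Hence (15) and (16), with $q$ large, give $\sum_{m\le T}E|M_m|^p\le CT^{1+\epsilon}$. Since $1<p<2$, Burkholder's inequality gives the same bound for $E\max_{T'\le T}|\sum_{m\le T'}M_m|^p$. For small $\epsilon$, we conclude that $\sum_{m\le T}M_m=O(T^b)$. Also $U_T=O(T^b)$ by (16).

Lemma 1 gives
$$|r_m|\le Cm^{-\eta}\Big(1+\sum_i|S_i^{(m)}|\Big)Y(\xi_m).$$
By (16),
$$\sum_{m\le T}Z_m\le\Big(\max_{m\le T}Z_m\Big)^{2-p}\sum_{m\le T}Z_m^{p-1}=O(T^{2/p+C\epsilon}).$$
The factors involving $|S_i^{(m)}|$ and $Z_m^{-\epsilon}$ are $O(T^{C\epsilon})$. Therefore
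$$\sum_{T/2<m\le T}|r_m|=O(T^{2/p-\eta+C\epsilon}).$$
Since $2/p-\eta<2b-\eta<b$, taking $\epsilon$ small and summing over dyadic blocks completes the proof. ∎

**End of the proof of Theorem 2.** Let $s^*=\hat\theta^{-1}(\theta^*)$. By (1), $h(s^*)=0$ and $Dh(s^*)=\nabla_\nu^2\ell\,(\nabla^2\psi)^{-1}$. This matrix is negative definite for the inner product with norm $\|x\|^2=x^\top(\nabla^2\psi)^{-1}x$, where the Hessians are taken at $\theta^*$. Hence, on a ball $\|s-s^*\|\le2r_0$ contained in $\hat\theta^{-1}(\mathcal V)$, and for small $\alpha$,
$$\|s+\alpha h(s)-s^*\|\le(1-c\alpha)\|s-s^*\|.$$

Put $\tilde s_m=s_m-\alpha_m\mathcal E_m$, with $\mathcal E_0=0$. Up to the exit from $\mathcal V$,
$$\tilde s_m=\tilde s_{m-1}+\alpha_mh(s_{m-1})+(\alpha_{m-1}-\alpha_m)\mathcal E_{m-1}.$$
By Lemma 2, $|s_m-\tilde s_m|\le\Omega(m+m_0)^{b-\eta}$. Also $\alpha_{m-1}-\alpha_m\le C\alpha_m^2$. While $s_{m-1}$ and $\tilde s_{m-1}$ are in the ball and $\alpha_m$ is small,
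$$\|\tilde s_m-s^*\|\le(1-c\alpha_m)\|\tilde s_{m-1}-s^*\|+C\Omega\,\alpha_m(m+m_0)^{b-\eta}.\tag{17}$$
Since $1/m=o(\alpha_m)$, the validity of (17) for all large $m$ implies $s_m-s^*=O(m^{b-\eta})$.

Suppose that $\|s_0-s^*\|\le r_0$, that $m_0$ is large, and that $\Omega m_0^{b-\eta}$ is below a small constant. Induction in (17) gives $\|\tilde s_m-s^*\|\le r_0$ and $\|s_m-s^*\|\le2r_0$ for all $m$. The run then never leaves $\mathcal V$ and converges to $\theta^*$. By tightness of $\Omega$, this event has probability tending to one as $m_0\to\infty$. This proves (a).

On $\{\theta_m\to\theta^*\}$, localization shows that (17) holds for all large $m$. Letting $b\downarrow1/\kappa$ gives the upper bound in (b). When $\kappa<2$ and (PF1) holds, (2) gives the reverse inequality. ∎
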